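\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\vecx{\mathbf{x}}
\def\vecv{\mathbf{v}}
\def\veck{\mathbf{k}}
\def\magB{\mathbf{B}}
\def\cJ{\mathcal{J}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\jv{\langle\vecv\rangle}

\title{Nonlinear Amplification in a Magnetized Ring Plasma\\ Survives the Elimination of Unstable Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
External electric fields can remove the unstable roots of the dispersion relation of a uniformly magnetized plasma. We show that this does not keep small perturbations of a ring distribution at their initial size. The result covers all Dory--Guest--Harris rings and, more generally, nondegenerate radial equilibria with Gaussian tails that are not decreasing. For every magnetic field strength and every spatial period, a smooth perturbation of size $\eps$ grows under the nonlinear Vlasov--Poisson dynamics to size $\eps^{1-c}$, in Hellinger distance, within a time $o(1/\eps)$, although its linearized evolution is periodic. Here $c>0$ depends only on the equilibrium. The growth persists under feedback from finitely many nonzero Fourier modes, and under cancellation of any fixed fraction of the self-generated field other than the whole of it. In particular, the ordering $\delta F/F=O(\eps)$ assumed in gyrokinetics can fail for spectrally stable rings before the gyrokinetic time is reached. The cause is an instability of high cyclotron harmonics in an arbitrarily weak shear flow.
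\end{abstract}

\section{Introduction}\label{sec:intro}

A magnetically confined plasma is often far from thermal equilibrium. Beam injection and losses along the field lines produce distributions that are depleted at small perpendicular speeds. Such ring distributions store free energy, which can be released into waves near the harmonics of the gyrofrequency. The standard example is the Dory--Guest--Harris (DGH) instability~\cite{DGH}. The usual response is to locate the unstable modes and remove them, by a choice of parameters or by an applied field. This paper asks what is gained for the nonlinear dynamics once all of them are gone.

We work in the plane perpendicular to a uniform field $\magB=(0,0,B_0)^\top$, $B_0>0$. For $\vecx\in(\R/L\Z)^2$ and $\vecv\in\R^2$, the Vlasov--Poisson (VP) system with an external potential $\Phi$ is
\begin{equation}\label{eq:VP}
\begin{aligned}
\partial_tF+\vecv\cdot\nabla_{\vecx}F+\big(-\nabla_{\vecx}(V+\Phi)+\vecv\times\magB\big)\cdot\nabla_{\vecv}F&=0\,,\\
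-\Delta_{\vecx}V&=\int F\,d\vecv-1\,,
\end{aligned}
\end{equation}
where $\vecv\times\magB=B_0(v_2,-v_1)^\top$. Multiplication by a profile in $v_3$ turns its solutions into solutions in three dimensions. Every radial probability density $\mu(\vecv)$ is an equilibrium, and the DGH rings are
\begin{equation}\label{eq:DGH}
\mu(\vecv)=\frac{1}{\pi\alpha^2j!}\Big(\frac{|\vecv|^2}{\alpha^2}\Big)^je^{-|\vecv|^2/\alpha^2}\,,\qquad j=1,2,\dots
\end{equation}
We give the torus unit measure and use the Hellinger distance
\[
d(F,\mu):=\|\sqrt F-\sqrt\mu\|_{L^2(d\vecx d\vecv)}\,,
\]
which measures the relative fluctuation $\delta F/F$ in mean square.

The linear theory of~\eqref{eq:VP} goes back to Bernstein~\cite{Bernstein}, and was made rigorous near a Maxwellian in~\cite{BW,CDRW}. For decreasing equilibria there is also a nonlinear theory. By the argument of Newcomb (see~\cite{Bernstein}) and Gardner~\cite{Gardner}, developed in~\cite{Rein}, a perturbation of size $\eps$ of a Maxwellian remains of size $\eps$ forever. This argument does not apply to rings, which carry waves of negative energy~\cite{MP}. A ring is nevertheless spectrally stable when $B_0$ is large or $L$ is small.

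On the control side, Einkemmer, Li, Mouhot and Yue~\cite{ELMY} introduced pole elimination for the unmagnetized system. Chen, Jorge, Li and Yue~\cite{CJLY} extended it to~\eqref{eq:VP} and to the DGH instability, and their paper is our starting point. Their first strategy cancels the self-generated field exactly, at every wavenumber, and therefore works for the nonlinear system. Their general design principle rests on the linearization, and they report slow renewed growth in one nonlinear simulation of their second strategy. Recent related work includes numerical instantaneous control of the DGH instability~\cite{YH} and controllers learned from partial observations~\cite{XLM}.

We prove that the Newcomb--Gardner bound fails for every ring~\eqref{eq:DGH}, for all $B_0$ and $L$, whether or not unstable roots are present. The same holds for every non-monotone equilibrium satisfying the assumptions (A1)--(A2) of Section~\ref{sec:linear}. There are smooth data with $d(F(0),\mu)=O(\eps)$ such that
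\[
d(F(t_\eps),\mu)\ge\eps^{1-c}\qquad\text{at a time }t_\eps=o(1/\eps)\,.
\]
The conclusion is unchanged by a feedback that reads finitely many nonzero Fourier modes and is idle when they vanish, although such a feedback can remove every unstable root. It is also unchanged by the control $\Phi=-(1-\sigma)V$ for any $\sigma\ne0$, however small. The result bears on gyrokinetic theory as well~\cite{FC}. That theory assumes $\delta F/F=O(\eps)$ for times of order $1/\eps$, and is used for non-Maxwellian backgrounds~\cite{KAKS}. For rings, spectral stability does not justify this assumption. We do not claim growth to size one, so Lyapunov stability is not decided here.

The mechanism is as follows. The linearized system has infinitely many oscillations at each exact cyclotron harmonic that generate no electric field. A weak shear flow shifts their frequencies by an amount that depends on the Larmor radius. Particles on the inner and outer slopes of the ring then behave like streams with energies of opposite signs, and the $n$-th harmonic grows at a rate of order $\eps n$. Physically, this is related to the drift-cone instability~\cite{PR} and to cyclotron instabilities driven by nonuniform electric fields~\cite{GLP}, which are linear instabilities of inhomogeneous states. Here the inhomogeneity is part of the small perturbation.

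Since no growing eigenfunction at $\mu$ is available, the method of Guo and Strauss~\cite{GS} does not apply. We argue by contradiction with high-frequency packets, in the tradition of~\cite{Lax,LMX}; see~\cite{HKN} for singular Vlasov equations. The argument needs two further ingredients: a shear flow of arbitrarily short period that destabilizes a given ring, and an almost conserved quantity that controls the electric field while the distribution grows.

Section~\ref{sec:linear} contains the linear analysis. The main theorem and its consequences for control are stated in Section~\ref{sec:control}. We construct the growing waves in Section~\ref{sec:waves} and complete the nonlinear argument in Section~\ref{sec:nonlinear}.

\section{Linear analysis}\label{sec:linear}

In this section we identify a regime without unstable roots, and describe two families of neutral solutions. We include the control $\Phi=-(1-\sigma)V$ from the start, so that the total potential is $\psi=\sigma V$. The uncontrolled system has $\sigma=1$, and exact cancellation has $\sigma=0$.

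Write $w=|\vecv|$, $I=w^2/2$, $\jv=(1+w^2)^{1/2}$, $\mu(\vecv)=\mu_0(I)$ and $\mu'=\mu_0'(I)$. Let $\cS$ be the space of smooth functions that are periodic in space and decay rapidly in $\vecv$ with all derivatives. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\mu\in\cS$ is a probability density and $\mu_0>0$ on $(0,\infty)$. The derivative $\mu_0'$ has finitely many zeros in $[0,\infty)$, all of finite order. For large $I$, the ratio $-\mu_0'/\mu_0$ lies between two positive constants.
\item[(A2)] $\mu_0'$ is positive somewhere, and $m_0:=\int_\R\mu_0'(w^2/2)\,dw\neq0$.
\end{itemize}
If $\mu_0(0)=0$, integration by parts gives $m_0=\int_\R w^{-2}\mu_0(w^2/2)\,dw>0$. Hence all the rings~\eqref{eq:DGH} satisfy both assumptions. From (A1) we obtain
\begin{equation}\label{eq:mu}
|\mu'|\lesssim(1+I^{-1})\mu\,,\qquad\nabla\sqrt\mu\in L^2\,,\qquad
\int_{|\mu'|\le2\kappa}(\mu+|\mu'|)\jv^2d\vecv\lesssim\kappa^{2\varrho}\quad(0<\kappa<1)\,,
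\end{equation}
for some $\varrho\in(0,1/4]$. For the last bound, note that $\{|\mu'|\le2\kappa\}$ meets a fixed large ball in a set whose measure is at most a power of $\kappa$, and that $\mu\lesssim\kappa$ on the rest of this set.

For comparison, we recall the classical bound for decreasing equilibria.

\begin{proposition}[Newcomb, Gardner]\label{prop:NG}
Assume (A1), $\mu_0'<0$ on $[0,\infty)$, and $\sigma\ge0$. A smooth solution of unit mass with $|F(0)-\mu|\le\eps\mu$, $\eps\le1/2$, satisfies $\sup_{t\ge0}d(F(t),\mu)\lesssim\eps$.
\end{proposition}

\begin{proof}
There is a function $C$ with $C'(\mu_0(I))=-I$ and $C''(s)\asymp1/s$ on $(0,\infty)$. Conservation of energy and of $\int C(F)$ shows that
\[
\int\big[C(F)-C(\mu)-C'(\mu)(F-\mu)\big]\,d\vecx d\vecv+\frac\sigma2\|\nabla V\|_{L^2}^2
\]
is constant. It is $O(\eps^2)$ initially, and it dominates a multiple of $d(F,\mu)^2$.
\end{proof}

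Rescaling time and space by $B_0$ replaces $(B_0,L,\sigma)$ by $(1,B_0L,\sigma/B_0^2)$ and leaves $\mu$ unchanged. In all computations below we therefore take $B_0=1$.

\subsection{Stability condition}

For the linearized system, each Fourier mode $\veck\ne0$ of the density solves a Volterra equation (see~\cite[Section~2]{CJLY}):
\begin{equation}\label{eq:volterra}
\rho(t)=\rho_{\mathrm f}(t)-\sigma\int_0^t\mathcal K_{\veck}(t-s)\rho(s)\,ds\,,\qquad
\mathcal K_{\veck}(t)=\sin t\;\hat\mu\big(2|\veck||\sin(t/2)|\big)\,.
\end{equation}
Here $\hat\mu$ is the radial Fourier transform of $\mu$, and the free-streaming density $\rho_{\mathrm f}$ is $2\pi$-periodic.

\begin{proposition}\label{prop:linear}
If
\begin{equation}\label{eq:weak}
|\sigma|\,\|\mathcal K_{\veck}\|_{L^1(0,2\pi)}\le\tfrac12\,,
\end{equation}
then $\int_t^{t+2\pi}|\rho|^2\le3\int_0^{2\pi}|\rho|^2$ for all $t\ge0$, so the mode $\veck$ has no exponentially growing solution. Condition~\eqref{eq:weak} holds whenever $|\veck|^2\ge4|\sigma|\int_0^\infty\xi|\hat\mu(\xi)|\,d\xi$.
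\end{proposition}

\begin{proof}
Set
\[
Q(t)=\int_t^{t+2\pi}|\rho|^2\,ds+\sigma\,\mathrm{Re}\iint_{t<s'<s<t+2\pi}\mathcal K_{\veck}(s-s')\rho(s')\overline{\rho(s)}\,ds'ds\,.
\]
By~\eqref{eq:volterra}, $Y:=\sigma\int_t^{t+2\pi}\mathcal K_{\veck}(t-s)\rho(s)\,ds=\rho(t)-\rho(t+2\pi)$. The kernel is real, odd and periodic, so
\[
Q'=|\rho(t+2\pi)|^2-|\rho(t)|^2+\mathrm{Re}\big[\overline{(\rho(t+2\pi)+\rho(t))}\,Y\big]=0\,.
\]
By~\eqref{eq:weak} and Young's inequality, the second term of $Q$ is at most half of the first in absolute value. The last assertion follows from the substitution $\xi=2|\veck|\sin(t/2)$.
\end{proof}

This is an analogue of Krein's central stability zone for periodic Hamiltonian systems~\cite{YS}. It shows that all unstable roots disappear if $|\sigma|$ is small, or if the field is cancelled on finitely many Fourier modes. A nonlinear version of $Q$ is used in Section~\ref{sec:nonlinear}.

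\subsection{Two families of neutral solutions}\label{sec:families}

From now on, solutions depend on $\vecx$ only through $x=x_1$, and have period $p=L/N$ for an integer $N$. Smooth solutions of this form with data in $\cS$ are global, since the field is bounded by the mass. Introduce the guiding center $R$ and the gyrophase $\theta$ by
\[
R=x+v_2\,,\qquad y=x-R=w\sin\theta\,,\qquad v_1=w\cos\theta\,.
\]
The symbol $\nabla$ denotes the gradient in $(y,v_1)$ at fixed $R$. A function of $x$ is regarded as a function of $R+y$, and its $x$-derivative is denoted by a prime. Integrals with no indicated measure are taken with respect to $dR\,d\vecv=dx\,d\vecv$. With the bracket
\[
\{a,b\}=\partial_ya\,\partial_{v_1}b-\partial_{v_1}a\,\partial_yb=\partial_\theta a\,\partial_Ib-\partial_Ia\,\partial_\theta b\,,
\]
the form $\int a\{b,c\}$ is antisymmetric in its three arguments, and the system becomes
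\begin{equation}\label{eq:ham}
\partial_tF+\{F,I+\psi\}=0\,,\qquad-\psi''=\sigma\Big(\int F\,d\vecv-1\Big)\,.
\end{equation}
Densities are computed at fixed $x$, and potentials have mean zero. The linearization is
\begin{equation}\label{eq:lin}
\partial_tf+\partial_\theta(f-\mu'\psi)=0\,,\qquad-\psi''=\sigma\int f\,d\vecv\,.
\end{equation}
We write $Z^0_s$ for the free gyration $\theta\mapsto\theta+s$, and assume $\sigma\neq0$.

\subsubsection{Shear flows}
Let $U(x)$ be a real trigonometric polynomial with period $p$ and mean zero. Define
\begin{equation}\label{eq:Omega}
P(R,I)=\frac1{2\pi}\int_0^{2\pi}U(R+w\sin\theta)\,d\theta\,,\qquad
\Omega(R,w)=\partial_IP=\frac1{2\pi}\int_0^{2\pi}U''(R+w\sin\theta)\cos^2\theta\,d\theta\,.
\end{equation}
The potential $\eps U$ produces a sheared drift in the $x_2$-direction, and shifts the gyrofrequency by $\eps\Omega$ to first order. The function $\Omega$ is even in $w$. Both $\Omega$ and
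\[
S=\frac1{2\pi}\int_0^{2\pi}(s-\pi)\,U\circ Z^0_s\,ds\,,\qquad\text{for which}\quad\partial_\theta S=U-P\,,
\]
are bounded, with all their derivatives in $(R,\vecv)$. The function
\begin{equation}\label{eq:fstar}
f_*=\mu'(U-P)+g(R,I)
\end{equation}
is a stationary solution of~\eqref{eq:lin} with potential $U$, provided that the Poisson equation holds. The density of $g_l(I)e^{ilR}$ is $e^{ilx}\int g_lJ_0(lw)\,d\vecv$, where $J_0$ is the Bessel function. We can therefore satisfy the Poisson equation with a real finite sum $g=\sum_{l\ne0}g_l(I)e^{ilR}$, where $g_l\in C_c^\infty(0,\infty)$. We fix such a $g$ for each $U$.

\subsubsection{Field-free oscillations}
We call $h\in\cS$ \emph{field-free} if $\int h\,(q\circ Z^0_s)=0$ for all $s$ and all smooth $q(x)$. Then $h\circ Z^0_{-t}$ is a periodic solution of~\eqref{eq:lin} with zero field. The $n$-th harmonic in $\theta$ of $q(x)=\sum_kq_ke^{ikx}$ is $e^{in\theta}\cJ q$, where
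\begin{equation}\label{eq:J}
\cJ q(R,w)=\sum_kq_kJ_n(kw)e^{ikR}\,,\qquad e^{in\theta}\cJ q=\frac1{2\pi}\int_0^{2\pi}e^{-ins}\,q\circ Z^0_s\,ds\,.
\end{equation}
Thus $e^{-in\theta}h_n(R,w)$ is field-free exactly when $\int h_n\cJ q=0$ for all $q$. For $\chi=\sum_k\chi_k(w)e^{ikR}$ we also define
\begin{equation}\label{eq:C}
\cC\chi(x)=\sum_ke^{ikx}\int\mu'J_n(kw)\chi_k(w)\,d\vecv\,,\qquad\text{so that}\quad\int q\,\mu'\chi e^{in\theta}=\int q\,\cC\chi\,dx\,.
\end{equation}

\section{Control with an external electric field}\label{sec:control}

Neither family grows in the linear theory. Our main result says that their interaction does produce growth.

\begin{theorem}\label{thm:main}
Let $\mu$ satisfy (A1) and (A2). There is $c>0$, depending only on $\mu$, with the following property. Let $B_0>0$, $L>0$ and $\sigma\ne0$, and consider~\eqref{eq:VP} with $\Phi=-(1-\sigma)V$. For every sufficiently large integer $N$ there are $f_0\in\cS$ and, for small $\eps>0$, nonnegative data $F^\eps_0\in\cS$ of unit mass, all independent of $x_2$ and $L/N$-periodic in $x_1$, such that:
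\begin{itemize}
\item[(i)] $F_0^\eps=\mu+\eps f_0+O(\eps^2)$ in $\cS$, and $d(F_0^\eps,\mu)=O(\eps)$.
\item[(ii)] The linearized solution starting from $f_0$ has period $2\pi/B_0$, and its electric field is constant in time.
\item[(iii)] There are times $t_\eps$ with $\eps t_\eps\to0$ such that, for all small $\eps$, the nonlinear solution satisfies
\[
d\big(F^\eps(t_\eps),\mu\big)\ge\eps^{1-c}\,.
\]
\end{itemize}
If the remainder $O(\eps^2)$ in (i) is relaxed to $o(\eps)$, then $f_0$ can be taken to be a stationary solution of the linearized system.
\end{theorem}

The case $\sigma=1$ is the uncontrolled plasma. Apart from degenerate profiles, Proposition~\ref{prop:NG} and Theorem~\ref{thm:main} show that monotonicity of $\mu$ decides whether small perturbations keep their size. The location of the roots does not.

\begin{corollary}\label{cor:control}
Let $\Phi=-(1-\sigma)V+\Phi_{\mathrm{fb}}$ with $\sigma\ne0$. Suppose that $\Phi_{\mathrm{fb}}$ is given by a rule, possibly nonlinear and with memory, of one of the following two types:
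\begin{itemize}
\item[(a)] It depends only on finitely many spatial Fourier modes $\veck\ne0$ of $F$, and vanishes when these modes vanish identically.
\item[(b)] It depends on the whole solution, commutes with spatial translations, and takes values in the span of a fixed finite set of Fourier modes.
\end{itemize}
Then, for $N$ large, the solutions $F^\eps$ of Theorem~\ref{thm:main} also solve the controlled system. In particular, they reach distance $\eps^{1-c}$ from $\mu$ in spite of the control.
\end{corollary}

\begin{proof}
The solution $F^\eps$ keeps the translation symmetries of its data, so its wave vectors are multiples of $(2\pi N/L,0)^\top$. For large $N$, no nonzero multiple belongs to the given finite set. In case (a) this gives $\Phi_{\mathrm{fb}}=0$. In case (b), $\Phi_{\mathrm{fb}}$ has the symmetries of $F^\eps$, and is therefore constant in space.
\end{proof}

\begin{remark}
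For $\sigma=0$ the solution streams freely and $d(F(t),\mu)$ is constant. This is the effect of the first strategy of~\cite{CJLY}. Theorem~\ref{thm:main} shows that, for a ring, a bound proportional to the initial perturbation is lost under an arbitrarily small error in the gain of this cancellation. Corollary~\ref{cor:control} shows that it is also lost when the cancellation is restricted to finitely many modes.
\end{remark}

\begin{remark}
The last assertion of the theorem gives data that contain no fast oscillation at order $\eps$, as is required in gyrokinetics. It shows that the ordering $\delta F/F=O(\eps)$ fails for them. It makes no statement about weak limits of the gyroaveraged distribution. We have not tried to optimize $c$, and the value given by the proof is small.
\end{remark}

We now describe the data. Take $N$ so large that~\eqref{eq:weak} holds for all nonzero wavenumbers $k\in(2\pi/p)\Z$. Given $U$, and a real field-free $h$ with $|h|\lesssim\mu$, set
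\begin{equation}\label{eq:data}
F_0^\eps=(\mu+\eps g+\eps h)\circ\Xi_\eps\,,\qquad f_0=f_*+h\,,
\end{equation}
where $\Xi_\eps$ is the time-$\eps$ flow of the Hamiltonian $-S$. This flow preserves measure, so $F_0^\eps$ has unit mass, and $F_0^\eps\ge0$ for small $\eps$. Since $-\{\mu,S\}=\mu'(U-P)$, we have $F_0^\eps=\mu+\eps f_0+O(\eps^2)$ in $\cS$. Moreover $|g+h|\lesssim\mu$ and
\[
\|\sqrt\mu\circ\Xi_\eps-\sqrt\mu\|_{L^2}\le\eps\|\nabla S\|_\infty\|\nabla\sqrt\mu\|_{L^2}\,.
\]
This proves (i), and (ii) follows from Section~\ref{sec:families}. It remains to choose $U$ and $h$ so that (iii) holds. Below, implicit constants may depend on $\mu,\sigma,p,U,g$ and on bounds for $h$, but not on $\eps$ or on the harmonic number $n$.

\section{Cyclotron waves in a weak shear flow}\label{sec:waves}

A short wave at the point $x$ interacts mainly with the particles that turn at $x$, whose guiding centers are $x\pm w$. Their frequency shifts are $\eps\Omega(x\pm w,w)$. This leads to the secondary dispersion function
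\begin{equation}\label{eq:m}
m(z,x)=\int_\R\frac{\mu_0'(w^2/2)}{z-\Omega(x+w,w)}\,dw\,.
\end{equation}
If $\mu$ is decreasing, $m$ has no non-real zero. We show that otherwise a non-real zero can be created, and that it yields rapidly growing wave packets.

\subsection{An unstable shear flow}

\begin{proposition}\label{prop:shear}
Under (A1) and (A2), for every $p>0$ there is a real trigonometric polynomial $U$, with period $p$ and mean zero, such that $m(\cdot,0)$ has a non-real zero.
\end{proposition}

The period may be much shorter than the Larmor radii in the ring. The next lemma shows that the frequency shifts can still be prescribed approximately.

\begin{lemma}\label{lem:dense}
Let $D\subset\R\setminus\frac p2\Z$ be compact. As $U$ varies, the functions $w\mapsto\Omega(w,w)$ form a dense subspace of $C(D;\R)$.
\end{lemma}

\begin{proof}
The substitution $\xi=w+w\sin\theta$ in~\eqref{eq:Omega} gives
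\[
\Omega(w,w)=\frac1{\pi w^2}\int_\R U''(\xi)\,\big(\xi(2w-\xi)\big)_+^{1/2}\,d\xi\,.
\]
Let $\lambda$ be a signed measure on $D$ that annihilates all these functions. Then the continuous periodic function
\[
\xi\longmapsto\sum_{l\in\Z}\int_Dw^{-2}\big((\xi+lp)(2w-\xi-lp)\big)_+^{1/2}\,d\lambda(w)
\]
is constant. The sum is locally finite. Since $2D$ has positive distance from $p\Z$, every term with $l\ne0$ is analytic near $\xi=0$. For small $\xi>0$, the term $l=0$ equals $\sqrt\xi\,G(\xi)$, where
\[
G(\xi)=\int_{w>0}w^{-2}\sqrt{2w-\xi}\,d\lambda(w)
\]
is analytic near $0$. The product $\sqrt\xi\,G(\xi)$ can agree with a function analytic at $0$ only if $G\equiv0$. The Taylor coefficients of $G$ are nonzero multiples of $\int_{w>0}w^{-3/2-l}d\lambda$, $l\ge0$. By the Weierstrass theorem in the variable $1/w$, the measure $\lambda$ vanishes on $\{w>0\}$. Using $\xi<0$, we find in the same way that it vanishes on $\{w<0\}$.
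\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shear}]
The function $\mu_0'$ takes both signs. Choose $0<w_1<w_2$ such that
\[
m_1=\int_{w_1<|w|<w_2}\mu_0'(w^2/2)\,dw
\]
has the sign opposite to that of $m_0$. Let $\omega(w)=0$ for $w_1<|w|<w_2$, and $\omega(w)=\mathrm{sgn}\,w$ otherwise. Then
\begin{equation}\label{eq:model}
\int_\R\frac{\mu_0'(w^2/2)}{z-\omega(w)}\,dw=\frac{m_1}z+\frac{(m_0-m_1)z}{z^2-1}=\frac{m_0z^2-m_1}{z(z^2-1)}\,,
\end{equation}
which vanishes at $z=i\sqrt{-m_1/m_0}$. Apply Lemma~\ref{lem:dense} on increasing compact sets that exhaust the complement of $\frac p2\Z\cup\{\pm w_1,\pm w_2\}$. This gives a sequence of potentials with $\Omega(w,w)\to\omega(w)$ almost everywhere. By dominated convergence, the corresponding functions $m(\cdot,0)$ converge to~\eqref{eq:model} locally uniformly in $\{\mathrm{Im}\,z>0\}$. Hurwitz's theorem concludes the proof.
\end{proof}

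\subsection{Growing wave packets}

Fix $U$ as in Proposition~\ref{prop:shear}. As $|z|\to\infty$ we have $zm(z,x)\to m_0\ne0$, uniformly in $x$. The zeros of $m$ therefore form a bounded set, which is symmetric under conjugation. Let $\gamma>0$ be the largest imaginary part of a zero, over all $x$. It is attained by compactness, so we can choose $x_0,z_0$ with
\[
m(z_0,x_0)=0\,,\qquad\mathrm{Im}\,z_0=-\gamma\,.
\]
The next proposition provides the initial perturbations $h_n$, and test functions $\chi$ that detect their growth. Norms in $C^2$ refer to the variables $(R,\vecv)$.

\begin{proposition}\label{prop:packets}
There are functions $h_n(R,w)$, defined for large $n$, with the following properties.
\begin{itemize}
\item[(a)] The function $e^{-in\theta}h_n$ is field-free. Each of its seminorms in $\cS$, as well as $\sup|h_n|/\mu$, grows at most polynomially in $n$.
\item[(b)] For each integer $A\ge1$ there is $N_A$ such that, for $n\ge N_A$, there exist $\chi(\tau,R,w)$ and $q(\tau,x)$ on $0\le\tau\le\tau_1:=A\gamma^{-1}\log n$ with
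\begin{gather}
(\partial_\tau-i\Omega)\chi=i\cJ q\,,\qquad\|\cC\chi\|_\infty\le e^{-n}\,,\label{eq:p1}\\
\|e^{in\theta}\chi\|_{C^2}+\|e^{in\theta}\partial_\tau\chi\|_{C^2}+\|q\|_{C^2}\le n^{A+18}\,,\label{eq:p2}\\
\|e^{in\theta}\chi(0)\|_{C^2}\le n^{18}\,,\qquad\Big|\int h_n\,\chi(\tau_1)\Big|\ge\tfrac12n^A\,.\label{eq:p3}
\end{gather}
\end{itemize}
\end{proposition}

\begin{proof}
Let $K=(2\pi/p)n^8$, and let $\Pi$ be the projection onto the wavenumbers $|k-K|\le\sqrt K$.

\emph{Step 1: the functions $h_n$.} The operator $\cC\cJ$ is a Fourier multiplier. By Lemma~\ref{lem:bessel} in the appendix, its symbol satisfies
\[
c_k:=\int\mu'J_n(kw)^2\,d\vecv=K^{-1}\big(m_0+O(K^{-1/2})\big)\qquad\text{for }|k-K|\le2\sqrt K\,.
\]
Let $T$ be the multiplier equal to $1/c_k$ on these wavenumbers and to zero elsewhere. Define $h_n$ by
\begin{equation}\label{eq:hn}
\int h_n\chi=\Big(\Pi T\cC\big[\Omega\,(\chi-\cJ T\cC\chi)\big]\Big)(x_0)\qquad\text{for all }\chi(R,w)\,.
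\end{equation}
If $\chi=\cJ q$, then $\chi-\cJ T\cC\chi$ has no wavenumber with $|k-K|\le2\sqrt K$. Since $\Omega$ is a fixed trigonometric polynomial in $R$, the right side of~\eqref{eq:hn} then vanishes for large $n$. Thus $e^{-in\theta}h_n$ is field-free.

Explicitly, $h_n$ is a linear combination of the functions $\mu'J_n(kw)e^{-ikR}$ and $\Omega\mu'J_n(kw)e^{-ikR}$ with $|k-K|\le2\sqrt K$, and the coefficients are polynomially bounded in $n$. The bounds in (a) follow from~\eqref{eq:J}, from~\eqref{eq:mu}, and from $|J_n(\xi)|\le\min(1,\xi^2)$ for $n\ge2$.

\emph{Step 2: an approximate inverse.} Fix $A$. In the rest of the proof, constants may depend on $A$. Let $\Gamma$ be the positively oriented boundary of the rectangle
\[
|\mathrm{Re}\,z|\le L_0\,,\qquad|\mathrm{Im}\,z|\le\gamma(1+1/A)\,,
\]
where $L_0$ is so large that the interior contains the closure of the range of $\Omega$ and all zeros of $m$. There is $\nu>0$ such that $(z-\Omega(\cdot,w))^{-1}$, its $w$-derivative, $m(z,\cdot)$ and $1/m(z,\cdot)$ are holomorphic and bounded in the strip of half-width $3\nu$, uniformly in $z\in\Gamma$ and $w$. Let $X$ be the space with norm $\sum_k|q_k|e^{\nu|k-K|}$. Multiplication by $m(z,\cdot)$ is an isomorphism of $X$, uniformly on $\Gamma$.

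Set $\cM(z)=K\,\cC(z-\Omega)^{-1}\cJ$. Denote the Fourier coefficients of $(z-\Omega(\cdot,w))^{-1}$ by $r_l(w)$. The matrix entries of $\cM(z)$ and of multiplication by $m(z,\cdot)$ are, respectively,
\[
2\pi K\int_0^\infty\mu'J_n(kw)J_n(k'w)\,r_{k-k'}(w)\,w\,dw\qquad\text{and}\qquad2\int_0^\infty\mu'\cos\big((k-k')w\big)\,r_{k-k'}(w)\,dw\,.
\]
For $|k'-K|\le\sqrt K$ they differ by $O(K^{-1/2}e^{-2\nu|k-k'|})$. When $K/2\le k\le2K$, this follows from Lemma~\ref{lem:bessel} and $K/\sqrt{kk'}=1+O(K^{-1/2}(1+|k-k'|))$. Otherwise $|k-k'|\ge K/3$, and both entries are $O(Ke^{-3\nu|k-k'|})$. Hence $\|(\cM-m)\Pi\|_{X\to X}\lesssim K^{-1/2}$.

Choose a polynomial $b$ such that the only pole of $b(z)/m(z,x_0)$ in $\{\mathrm{Im}\,z\le-\gamma/2\}$ is a simple pole at $z_0$ with residue one. For large $n$ and $z\in\Gamma$, a Neumann series solves
\[
\big(m+(\cM-m)\Pi\big)u=b(z)e^{iKx}\,,\qquad u=\frac{b(z)e^{iKx}}{m(z,x)}+O_X(K^{-1/2})\,.
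\]
Put $\hat q(z)=\Pi u$. Since $\|(1-\Pi)u\|_\infty\lesssim e^{-\nu\sqrt K}$, we have, uniformly in $x$ and $z\in\Gamma$,
\begin{equation}\label{eq:qhat}
\cM\hat q=b(z)e^{iKx}+O\big(e^{-\nu\sqrt K}\big)\,,\qquad\hat q=\frac{b(z)e^{iKx}}{m(z,x)}+O(K^{-1/2})\,.
\end{equation}

\emph{Step 3: the packets.} Define
\[
\chi(\tau)=\frac1{2\pi i}\oint_\Gamma e^{iz\tau}(z-\Omega)^{-1}\cJ\hat q(z)\,dz\,,\qquad q(\tau)=\frac1{2\pi i}\oint_\Gamma e^{iz\tau}\hat q(z)\,dz\,.
\]
The equation in~\eqref{eq:p1} holds by construction. On $\Gamma$ we have $|e^{iz\tau}|\le n^{A+1}$ for $0\le\tau\le\tau_1$. By~\eqref{eq:J}, two derivatives cost a factor $O(K^2)=O(n^{16})$. This gives~\eqref{eq:p2} and the first bound in~\eqref{eq:p3} for large $n$. Next,
\[
\cC\chi=\frac1{2\pi iK}\oint_\Gamma e^{iz\tau}\cM\hat q\,dz\,,\qquad\cC(\Omega\chi)+\cC\cJ q=\frac1{2\pi iK}\oint_\Gamma ze^{iz\tau}\cM\hat q\,dz\,.
\]
Since $b$ is entire, both expressions are $O(n^{A+1}e^{-\nu\sqrt K})$ by~\eqref{eq:qhat}. This completes the proof of~\eqref{eq:p1}. Inserting both bounds in~\eqref{eq:hn} gives $\int h_n\chi(\tau_1)=-q(\tau_1,x_0)+o(1)$. Finally, use the second formula in~\eqref{eq:qhat}, and in its main term move the lower side of $\Gamma$ up to $\mathrm{Im}\,z=-\gamma/2$. We obtain
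\[
e^{-iKx_0}q(\tau_1,x_0)=e^{iz_0\tau_1}+O(n^{A/2})+O(K^{-1/2}n^{A+1})\,.
\]
As $|e^{iz_0\tau_1}|=n^A$ and $K^{-1/2}\lesssim n^{-4}$, the second bound in~\eqref{eq:p3} follows.
\end{proof}

\section{Nonlinear analysis}\label{sec:nonlinear}

Let $F$ solve~\eqref{eq:ham} with the data~\eqref{eq:data}. We compare it with a function that is invariant under the flow $Z_s$ of $H=I+\eps U(x)$. Extend $\mu_0$, $g$ and $P$ smoothly to $I\ge-1$, and set
\[
F_*=\mu_0(H)+\eps\,(g-\mu_0'P)(R,H)=\mu+\eps f_*+O(\eps^2)\quad\text{in }\cS\,.
\]
The differences $f=F-F_*$ and $\phi=\psi-\eps U$ satisfy
\begin{equation}\label{eq:pert}
\partial_tf+\{f,H\}+\{F,\phi\}=0\,,\qquad-\phi''=\sigma\Big(\int f\,d\vecv+r_\eps\Big)\,,\qquad f(0)=\eps h+O(\eps^2)\,,
\end{equation}
where $r_\eps(x)=O(\eps^2)$ does not depend on time. With $\varrho$ from~\eqref{eq:mu}, we fix
\begin{equation}\label{eq:constants}
\beta=\varrho/32\,,\qquad c=\beta/24\,,\qquad M=\eps^{1-4c}\,.
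\end{equation}

\subsection{The electric field stays close to that of the shear flow}

\begin{proposition}\label{prop:field}
Let $t_1=t_1(\eps)$ satisfy $\eps t_1\to0$. If $\eps$ is small and
\begin{equation}\label{eq:hyp}
d(F(t),\mu)\le\eps^{1-c}\qquad\text{for }0\le t\le t_1+2\pi\,,
\end{equation}
then $\|\phi'(t)\|_\infty\lesssim M^{1+\beta}$ on the same interval.
\end{proposition}

Thus the deviation of the field is much smaller than $\eps$, even though the distribution is allowed to deviate by much more than $\eps$. Before the proof, we collect some consequences of~\eqref{eq:hyp}.

We have $\|\psi'\|_\infty\lesssim\|F-\mu\|_{L^1}\le2\eps^{1-c}$, so the speed of each particle changes by $O(\eps^{-c})$. Hence $\jv^6F\lesssim\eps^{-6c}$ and $\int w^4F\lesssim\eps^{-4c}$. Let $a=\sqrt F-\sqrt\mu$. From $F-\mu=(\sqrt F+\sqrt\mu)a$, the Poisson equation and the continuity equation, we obtain
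\begin{equation}\label{eq:apriori}
\|\jv^3f\|_{L^2}+\|\phi\|_{H^2}+\|\phi'\|_\infty+\|\partial_t\phi'\|_{L^2}\lesssim M\,.
\end{equation}
We also have $F-\mu=2\sqrt\mu\,a+a^2$ and $\int wa^2\le(\int a^2)^{3/4}(\int w^4a^2)^{1/4}\lesssim M^{3/2}$. Since $|f_*|\lesssim\mu+|\mu'|$, the last bound in~\eqref{eq:mu} gives
\begin{equation}\label{eq:flat}
\int_{|\mu'|\le2\kappa}w|f|\lesssim M\kappa^\varrho+M^{3/2}\,.
\end{equation}

For $|s|\le2\pi$, the flow $Z_s$ preserves $R$, the measure and the bracket, and $Z_s=Z_s^0+O(\eps)$ in $C^2$. Integrating over one period in the rotating frame gives
\[
x\circ Z_{\pm2\pi}=x\pm2\pi\eps\{x,P\}+O(\eps^2)=x\pm2\pi\eps\Omega v_1+O(\eps^2)\,.
\]
Write $|\zeta|_*=\|\jv^{-3}\zeta\|_{L^2}$. For a function $q(x)$, Taylor's formula with integral remainder yields
\begin{equation}\label{eq:shift}
\begin{gathered}
|q\circ Z_s-q\circ Z^0_s|_*\lesssim\eps\|q'\|_{L^2}\,,\qquad|\nabla(q\circ Z_s-q\circ Z_s^0)|_*\lesssim\eps\|q\|_{H^2}\,,\\
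|q\circ Z_{\pm2\pi}-q\mp2\pi\eps\Omega v_1q'|_*\lesssim\eps^2\|q\|_{H^2}\,.
\end{gathered}
\end{equation}

For fixed $t\le t_1$ and $0\le s\le2\pi$, put $F^s=F(t+s)\circ Z_s$, and define $f^s$ and $\phi^s$ in the same way. Then $F^s=F_*+f^s$ and $\partial_sF^s=\{\phi^s,F^s\}$. Set
\[
e(t)^2=\int_t^{t+2\pi}\|\phi'(s)\|_{L^2}^2\,ds\,.
\]
For any test function $\zeta$, the bounds~\eqref{eq:apriori} give
\begin{equation}\label{eq:increment}
\Big|\int(F^s-F^0)\zeta\Big|=\Big|\int_0^s\Big(\int\{\phi^{s'},F_*\}\zeta+\int f^{s'}\{\zeta,\phi^{s'}\}\Big)ds'\Big|\lesssim e(t)|\zeta|_*+M^2|\nabla\zeta|_*\,.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:field}]
Let $\bar e(t)=\sup_{[0,t]}e$ and $\eta(t)=\sup_{[0,t+2\pi]}\|\phi'\|_\infty$. Interpolating with~\eqref{eq:apriori}, first in time and then in $x$, we get
\begin{equation}\label{eq:interp}
\eta\lesssim\bar e^{\,1/4}M^{3/4}\,.
\end{equation}
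The nonlinear counterpart of the invariant in Proposition~\ref{prop:linear} is
\[
Q(t)=\int_0^{2\pi}\Big(\int f^0\phi^s\Big)ds\,.
\]

\emph{Step 1: $Q$ controls the field.} The Poisson equation gives $\int f^s\phi^s=\sigma^{-1}\|\phi'(t+s)\|_{L^2}^2+O(\eps^2M)$. Moreover,
\[
\int(f^s-f^0)\phi^s=\int_0^s\Big(\int F^{s'}\{\phi^s,\phi^{s'}\}\Big)ds'\,.
\]
Here we replace $F^{s'}$ by $\mu$, and then $Z$ by $Z^0$. By~\eqref{eq:apriori} and~\eqref{eq:shift}, the error is $O(M^3)$. Since $x\circ Z_s^0=R+y\cos s+v_1\sin s$, real functions $q(x)$ and $\tilde q(x)$ satisfy
\[
\int\mu\,\{q\circ Z^0_s,\tilde q\circ Z^0_{s'}\}=-\sum_k\mathcal K_k(s-s')\,k^2q_k\overline{\tilde q_k}\,.
\]
Condition~\eqref{eq:weak} and Young's inequality now give
\begin{equation}\label{eq:coercive}
|\sigma Q(t)-e(t)^2|\le\tfrac12e(t)^2+CM^3\,.
\end{equation}
Because $h$ is field-free, \eqref{eq:pert} and~\eqref{eq:shift} give $Q(0)=O(\eps^2M)$.

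\emph{Step 2: the derivative of $Q$.} Write $\phi_-=\phi(t)$, $\phi_+=\phi(t+2\pi)$ and $\delta q=q\circ Z_{2\pi}-q$. Differentiating $Q(t)=\int_t^{t+2\pi}\int(f(t)\circ Z_t)(\phi(s)\circ Z_s)\,ds$, we find
\[
Q'=\int f^0(\phi_++\delta\phi_+-\phi_-)-\int_0^{2\pi}\Big(\int F^0\{\phi^0,\phi^s\}\Big)ds\,.
\]
The symmetry of the Poisson equation gives
\[
\int f^0\phi_+=\int f^{2\pi}(\phi_-+\delta\phi_-)+\int r_\eps(\phi_--\phi_+)\,dx\,,
\]
and the Vlasov equation gives $\int(f^{2\pi}-f^0)\phi_-=\int_0^{2\pi}\big(\int F^s\{\phi^0,\phi^s\}\big)ds$. Therefore
\begin{equation}\label{eq:Qprime}
Q'=\int_0^{2\pi}\Big(\int(F^s-F^0)\{\phi^0,\phi^s\}\Big)ds+\int\big(f^0\delta\phi_++f^{2\pi}\delta\phi_-\big)+\int r_\eps(\phi_--\phi_+)\,dx\,.
\end{equation}
We estimate the three terms in turn.
\begin{itemize}
\item[--] For $\zeta=\{\phi^0,\phi^s\}$ we have $|\zeta|_*\lesssim\eta\|\phi'(t+s)\|_{L^2}$ and $|\nabla\zeta|_*\lesssim M^2$. By~\eqref{eq:increment}, the first term is $O(\eta e^2+M^4)$.
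\item[--] In the second term we exchange $f^0$ and $f^{2\pi}$. By~\eqref{eq:shift} and~\eqref{eq:increment}, this costs
\[
O\big(\eps e\,(\|\phi_+'\|_{L^2}+\|\phi_-'\|_{L^2})+\eps M^3\big)\,.
\]
Note that $\int f^{2\pi}\delta\phi_+=\int f(t+2\pi)(\phi_+-\phi_+\circ Z_{-2\pi})$. By the last line of~\eqref{eq:shift}, the exchanged term equals
\[
2\pi\eps\big(W(t)+W(t+2\pi)\big)+O(\eps^2M^2)\,,\qquad W:=\int f\,\Omega v_1\phi'\,.
\]
\item[--] The time integral of the third term telescopes, and is $O(\eps^2M)$.
\end{itemize}

\emph{Step 3: $W$ is almost a time derivative.} Let $\kappa=M^{1/4}$. Take a smooth cutoff $0\le\vartheta\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$, and set
\[
\Theta(R,I)=\Omega\,\frac{1-\vartheta(\mu'/\kappa)}{\mu'}\,.
\]
Then $|\Theta|+|\nabla\Theta|\lesssim\kappa^{-2}$ and $\{\Theta,I\}=0$. Writing~\eqref{eq:pert} as $\partial_tf+\{f,H+\phi\}=\phi'\partial_{v_1}F_*$, we get
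\[
\frac d{dt}\,\frac12\int\Theta f^2=\frac12\int f^2\{\Theta,\eps U+\phi\}+\int\Theta f\phi'\partial_{v_1}F_*=\int\Theta\mu'f\,v_1\phi'+O(\kappa^{-2}M^3)\,.
\]
By~\eqref{eq:flat}, the last integral is $W+O(M^2\kappa^\varrho+M^{5/2})$. On any subinterval of $[0,t_1+2\pi]$, whose length is at most $1/\eps$, it follows that
\[
\eps\Big|\int W\,dt\Big|\lesssim\eps\kappa^{-2}M^2+\kappa^{-2}M^3+M^2\kappa^\varrho+M^{5/2}\lesssim M^{2+\varrho/4}\,.
\]

\emph{Step 4: conclusion.} Integrate~\eqref{eq:Qprime}, and use~\eqref{eq:coercive} and $M^4/\eps\le M^{5/2}$. For $t\le t_1$ we obtain
\[
\bar e(t)^2\lesssim\big(\eps+\eta(t)\big)(t_1+1)\,\bar e(t)^2+M^{2+\varrho/4}\,.
\]
Initially $\bar e(0)^2\lesssim M^3$. As long as $\bar e\le M^{1+\varrho/10}$, \eqref{eq:interp} and~\eqref{eq:constants} give $\eta\lesssim M^{1+\varrho/40}\le\eps$. The first term on the right can then be absorbed, because $\eps t_1\to0$. This yields the stronger bound $\bar e\lesssim M^{1+\varrho/8}$. By continuity this bound holds up to $t_1$, and~\eqref{eq:interp} gives $\eta\lesssim M^{1+\varrho/32}$.
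\end{proof}

\subsection{Growth of the distribution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $U$ from Proposition~\ref{prop:shear}, and $h_n$ and $N_A$ from Proposition~\ref{prop:packets}. For $n\ge n_0$, with $n_0$ large, choose integers $a_n\to\infty$ that increase so slowly that
\[
20\le a_n\le a_{n+1}\le a_n+1\,,\qquad a_n\le\log n\,,\qquad n\ge N_{6a_n}\,.
\]
In~\eqref{eq:data} we use
\begin{equation}\label{eq:h}
h=2\,\mathrm{Re}\sum_{n\ge n_0}n^{-a_n}e^{-in\theta}h_n\,.
\end{equation}
By Proposition~\ref{prop:packets}(a), the series converges in $\cS$, its sum is field-free, and $|h|\lesssim\mu$.

Given a small $\eps$, let $n$ be the largest integer with $n^{a_n}\le\eps^{-\beta/8}$. Write $a=a_n$ and $A=6a$. Then $n\to\infty$ as $\eps\to0$, and maximality gives
\begin{equation}\label{eq:neps}
n^a\le\eps^{-\beta/8}\le n^{2a}\,.
\end{equation}
Take $\chi$, $q$ and $\tau_1$ from Proposition~\ref{prop:packets}(b), and put $t_1=\tau_1/(\eps n)$. Then $\eps t_1\lesssim(\log n)^2/n\to0$. It suffices to show that~\eqref{eq:hyp} is impossible for small $\eps$. Suppose that it holds, so that Proposition~\ref{prop:field} applies.

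We test the solution against
\[
Y^\sharp=Y+\eps\{S,Y\}\,,\qquad Y(t)=e^{in(\theta-t)}\chi(\tau)\,,\qquad\tau=\eps n(t_1-t)\,.
\]
The operator $\mathcal D=\partial_t+\partial_\theta$ is a derivation of the bracket, and $\mathcal DS=U-P$. Hence
\[
\partial_tY^\sharp+\{Y^\sharp,H\}=\mathcal DY+\eps\{Y,P\}+\eps\{S,\mathcal DY\}+\eps^2\{\{S,Y\},U\}\,.
\]
Here $\mathcal DY=-\eps ne^{in(\theta-t)}\partial_\tau\chi$ and $\{Y,P\}=in\Omega Y$. By~\eqref{eq:p1} and~\eqref{eq:p2}, the right side equals $-i\eps ne^{in(\theta-t)}\cJ q+O(\eps^2n^{A+19})$, uniformly. Equation~\eqref{eq:pert} then gives
\begin{equation}\label{eq:dual}
\frac d{dt}\int fY^\sharp=-i\eps ne^{-int}\int f\,e^{in\theta}\cJ q+\int F\{Y^\sharp,\phi\}+O(\eps^2Mn^{A+19})\,.
\end{equation}
Both remaining integrals are small.
\begin{itemize}
\item[--] By~\eqref{eq:J}, the first is an average of $e^{-ins}\int f(t)\,(q\circ Z_s^0)$, with $\tau$ held fixed. By~\eqref{eq:shift}, \eqref{eq:increment} and Proposition~\ref{prop:field},
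\[
\int f(t)\,(q\circ Z^0_s)=\int f(t+s)\,q+O\big(M^{1+\beta}\|q\|_{C^1}\big)\,.
\]
The integral on the right equals $\int(\sigma^{-1}\phi'(t+s)q'-r_\eps q)\,dx$, which obeys the same bound. The first term in~\eqref{eq:dual} is thus $O(\eps M^{1+\beta}n^{A+19})$.
\item[--] In the second integral, replacing $F$ by $\mu$ and $Y^\sharp$ by $Y$ costs $O(M^{2+\beta}n^{A+18})$. By~\eqref{eq:C} and~\eqref{eq:p1}, what is left is
\[
\int\mu\{Y,\phi\}=-\int\phi\,\mu'\partial_\theta Y=-ine^{-int}\int\phi\,\cC\chi\,dx=O(ne^{-n})\,.
\]
\end{itemize}

At the final time, \eqref{eq:p3} gives $|\int f(t_1)Y^\sharp(t_1)|\lesssim Mn^{18}$. At the initial time only the $n$-th term of~\eqref{eq:h} pairs with $Y$, so
\[
\Big|\int f(0)Y^\sharp(0)\Big|\ge\tfrac12\eps n^{A-a}-C\eps^2n^{A+18}\,.
\]
Integrate~\eqref{eq:dual} over $[0,t_1]$, and use $t_1\le1/\eps$ and $M^{2+\beta}\le\eps^{2+\beta/2}$. This yields
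\[
\eps n^{A-a}\lesssim\eps^{1-4c}n^{18}+\eps^{1+\beta/2}n^{A+19}+\eps^{-1}ne^{-n}\,.
\]
Since $A=6a$ and $a\ge20$, we conclude that
\[
1\lesssim\eps^{-4c}n^{-4a}+\eps^{\beta/2}n^{2a}+\eps^{-2}e^{-n}\,.
\]
By~\eqref{eq:neps} and~\eqref{eq:constants}, the first term is at most $n^{-a}$ and the second is at most $\eps^{\beta/4}$. The third tends to zero because $\log(1/\eps)\lesssim(\log n)^2$. This contradiction proves (iii), with some $t_\eps\le t_1+2\pi$.

For the last assertion, keep only the term $n=n(\eps)$ in~\eqref{eq:h}. The proof is unchanged, and now $h\to0$ in $\cS$. Hence $F_0^\eps=\mu+\eps f_*+o(\eps)$, where $f_*$ is stationary for the linearized system.
\end{proof}

\section{Conclusion}

We have shown that, for a nondegenerate non-monotone equilibrium with Gaussian tails, the dispersion relation does not determine the size of the nonlinear response. For every field strength and period, a weak shear flow amplifies smooth cyclotron oscillations, so that the Hellinger distance to equilibrium grows from $\eps$ to $\eps^{1-c}$ in a time $o(1/\eps)$. Neither the finite-mode controls of Corollary~\ref{cor:control} nor an inexact proportional cancellation of the field prevents this.

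Two questions remain. The first is how large the perturbation eventually becomes, and in particular whether it reaches size one. The second is which other controls can suppress it. Proposition~\ref{prop:field} is relevant to the second question: during the amplification studied here, the electric field stays within $o(\eps)$ of a static field. The electric energy alone is therefore not a reliable test of whether a ring has been stabilized.

\appendix
\section{An integral of Bessel functions}

\begin{lemma}\label{lem:bessel}
Let $K=(2\pi/p)n^8$ and $k,k'\in[K/2,2K]$. If $|G(w)|+|G'(w)|\le(1+w)^{-3}$ on $[0,\infty)$, then
\[
\Big|\pi\sqrt{kk'}\int_0^\infty J_n(kw)J_n(k'w)\,G(w)\,w\,dw-\int_0^\infty\cos\big((k-k')w\big)G(w)\,dw\Big|\le C_pK^{-1/2}\,.
\]
\end{lemma}

\begin{proof}
Let $u(\xi)=\sqrt{\pi\xi/2}\,J_n(\xi)$ and $\varphi_n=n\pi/2+\pi/4$. Bessel's equation reads $u''+u=(n^2-\frac14)\xi^{-2}u$. By the classical asymptotics of $J_n$, the difference $u-\cos(\xi-\varphi_n)$ tends to zero at infinity, together with its derivative. Variation of constants from infinity and Gronwall's inequality give
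\[
|u(\xi)-\cos(\xi-\varphi_n)|\le Cn^2/\xi\qquad\text{for }\xi\ge n^2\,,
\]
with an absolute constant $C$. For $\xi\le4n^2$ we have $|u|\le Cn$, since $|J_n|\le1$.

The first term in the statement equals $2\int_0^\infty u(kw)u(k'w)G\,dw$. Replacing each factor $u$ by the cosine costs $O(n^4/K)$ on $w\le2n^2/K$, and $O(n^2K^{-1}\log(2+K))$ on the complement. Both errors are $O(K^{-1/2})$. Twice the product of the cosines is
\[
\cos\big((k-k')w\big)+\cos\big((k+k')w-2\varphi_n\big)\,,
\]
and the second summand contributes $O(1/K)$ after an integration by parts.
\end{proof}

\end{document}
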